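# Learning That Never Benefits from Worse Data: Monotonicity in Label Quality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Supervised learning relies on data that people collect and label, and more careful work is expected to give a better model. Standard algorithms violate this expectation. Learners can be made monotone in the *amount* of data, and in this paper we settle the corresponding question for its *quality*. We ask that the expected test loss never increase as a larger fraction of the examples becomes clean, for every distribution and every kind of error. We first show that this is impossible under the plain zero-one loss. For the squared loss, or when the learner may abstain, we then give two characterizations. If errors affect only labels, a class can be learned monotonically exactly when its VC dimension is finite. If errors may also affect features, it can be learned monotonically with bounded expected sample size exactly when its Littlestone dimension is finite. Our learners make the loss on a single test example a truthful payment to whoever supplies the data. The main technical step is a convex polynomial that approximates the best accuracy in a finite class $\mathcal H$. It gives excess risk $O(\log|\mathcal H|/\sqrt n)$ from exactly $n$ examples. It also gives a Bayes-consistent classifier whose ordinary error never increases as uniformly random labels are replaced by correct ones.

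## I. Introduction

The examples used in supervised learning are often gathered and labeled by hand. Their quality is expensive, since annotators have to be trained, audited and paid. This expense presumes that better data produce a better model.

However, common algorithms lack this property. For example, nearest-neighbor rules and support vector machines can improve when labels are corrupted [2]. Training on a mismatched distribution can beat training on the test distribution [3], [4]. Even the sample mean of coin flips can improve when some flips are overwritten (Section VI). The analogous failure for the amount of data was posed as an open problem [5] and has since been repaired [6], [7]. For the quality of data we know of no general answer, positive or negative.

Our starting point is an idea of Zhao, Gong and Mao [1]. They pay a data provider according to the trained model's loss on one random test example, and calibrate the payment so that careful labeling and honest reporting are jointly optimal. Their analysis takes the learning algorithm as given and replaces its loss by an upper bound. We turn the idea into a design rule for the algorithm: *the actual loss on one test example should itself be a truthful payment.* We show that this rule is equivalent to monotonicity in data quality, and we determine when it can be met.

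Three difficulties arise. First, the requirement is exact and must hold for every distribution, so risk bounds do not imply it. Second, the expected behavior of an $n$-sample learner is a polynomial in the training distribution, whereas natural truthful rules, such as exponential weights on the true risks, are not. Third, a learner has no money, so every correction must be made through its predictions.

Our contributions are the following.

- We identify two obstructions. Under the zero-one loss, only learners whose expected predictions ignore the labels are monotone under all labeling errors. Under any loss in our model, monotonicity under arbitrary errors needs a sample size at least proportional to the Littlestone dimension.
- We construct a monotone learner for every finite class, with a fixed sample size and excess risk logarithmic in the size of the class. Bayes-consistent monotone learners follow.
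- We prove that VC dimension characterizes monotone learning under labeling errors, and that Littlestone dimension characterizes it under arbitrary errors. The second characterization allows a random sample size with bounded mean.

Section II discusses earlier work and Section III gives the model. Section IV presents the obstructions and Section V the learners. Section VI works through an example, and Section VII lists what remains open.

## II. Related Work

**Monotone Learning.** Pestov [6] built a Bayes-consistent classifier whose error is monotone in the sample size. Bousquet et al. [7] showed that any classifier can be made monotone in this sense, using a small deliberate loss of accuracy. Sellke and Yin [8] proved such monotonicity for several maximum likelihood estimators. These works keep the training distribution equal to the test distribution. The works [2]–[4] let the two differ and show that particular algorithms can benefit. In contrast, we ask whether *any* algorithm can avoid benefiting.

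**Truthful Mechanisms for Learning.** Besides [1], incentives have been studied for regression with strategic labels [9] and with hidden effort [10]. Truthful scores are tangents of convex functions [11], and they improve as a report moves toward the truth [12]. Kimpara et al. [13] study such scores when only samples are available. Exponential weights become truthful after an entropy payment [14], and Dughmi et al. [15] implement them exactly from a random number of samples. We use these ideas. The new ingredient is a low-degree convex polynomial that permits a fixed sample size.

**Littlestone Classes.** The Littlestone dimension characterizes online learning [16] and private learning [17]. Our lower bound uses the be-the-leader argument [18]. Our upper bounds borrow covers built from unlabeled data [19], irreducible classes [20], [21], and debiasing by a random level [22], [23]. Our layered potential is in the spirit of smooth renorming constructions [24].

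## III. System Model and Problem Formulation

### A. Learning from Data of Variable Quality

**Prediction and Loss.** An example is $z=(x,y)\in\mathcal Z=\mathcal X\times\{0,1\}$. Predictions lie in a set $\mathcal A\supseteq\{0,1\}$ and incur a loss $\ell(a,y)\in[0,1]$.

**Assumption 1.** $\ell(a,y)=\mathbf 1[a\ne y]$ for $a\in\{0,1\}$, and $c_\ell\triangleq\inf_a\frac12(\ell(a,0)+\ell(a,1))>0$.

**Assumption 2.** In statements about an infinite class, $\mathcal X$ is countable. This only avoids questions of measurability.

Following [25], the loss is *symmetric* if $\ell(a,0)+\ell(a,1)=1$ for all $a$, and *asymmetric* otherwise. The zero-one loss is symmetric. Two asymmetric examples are:

- the *squared loss* $(a-y)^2$ on $\mathcal A=[0,1]$;
- the *reject loss* on $\mathcal A=\{0,1,\bot\}$, which counts every abstention $\bot$ as an error.

For a predictor $h:\mathcal X\to\mathcal A$, define its gain $v_h(z)=1-\ell(h(x),y)$. Write $\langle t,Q\rangle=\int t\,dQ$ and $\mu_h(Q)=\langle v_h,Q\rangle$. The risk of $h$ under $P$ is $1-\mu_h(P)$.

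**Learner.** A learner draws a sample size from a fixed distribution with finite mean $n$, receives that many i.i.d. examples, and makes randomized predictions. It is *fixed-size* if the sample size always equals $n$.

Let $R(Q,P)$ be its expected loss on one test example from $P$ after training on $Q$. This is linear in $P$. Coupling the training examples gives

$$|R(Q,P)-R(Q',P)|\le n\,\mathrm{TV}(Q,Q').\tag{1}$$

**Data Quality.** Let $P$ be the clean distribution and $Q$ the distribution of carelessly produced examples. At effort $e\in[0,1]$, the training distribution is

$$P_e=eP+(1-e)Q.$$

The learner knows none of $P$, $Q$ and $e$. If carelessness affects only labels, then $P$ and $Q$ have the same $\mathcal X$-marginal. The mistakes may still depend arbitrarily on the features and the true label.

### B. Design Objectives

**Definition 1.** A learner is *data-monotone* if $e\mapsto R(P_e,P)$ is non-increasing for all $P,Q$. It is *label-monotone* if this holds whenever $P,Q$ have the same $\mathcal X$-marginal.

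**Definition 2.** A learner has *excess risk* at most $\varepsilon$ for $\mathcal H$ if $R(P,P)\le\inf_{h\in\mathcal H}(1-\mu_h(P))+\varepsilon$ for every $P$. The class is *learnable* by a family of learners if the family contains such a learner for every $\varepsilon>0$.

The following lemma connects monotonicity with truthfulness.

**Lemma 1.** *A learner is data-monotone if and only if*

$$R(P,P)\le R(Q,P)\tag{2}$$

*for all $P,Q$. It is label-monotone if and only if (2) holds for all pairs with the same $\mathcal X$-marginal.*

*Proof.* For necessity, compare $e=1$ with $e=0$. For sufficiency, let $e<e'$ and write $P_{e'}=sP+(1-s)P_e$ with $s\in(0,1]$. By (2), $R(P_{e'},P_{e'})\le R(P_e,P_{e'})$. By linearity this reads

$$s\,[R(P_{e'},P)-R(P_e,P)]\le(1-s)\,[R(P_e,P_e)-R(P_{e'},P_e)].$$

The right side is at most zero, again by (2). ∎

We use three standard facts about a binary class of VC dimension at most $d$, where $d\ge1$, and $k\ge2$ i.i.d. examples.

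- **(F1)** The class has at most $(k+1)^d$ patterns on the sample (Sauer's lemma).
- **(F2)** The supremum of $\Pr(f\ne g)$, over members $f,g$ that agree on the sample, has expectation $O(d\log k/k)$ [26].
- **(F3)** For the empirical distribution $\hat Q$, $E\sup_f|\mu_f(\hat Q)-\mu_f(Q)|^3=O((d/k)^{3/2})$ [27]. By Hoeffding's convex comparison [28], the bound also holds for sampling without replacement from a finite population.

The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with a point at each internal node and the two labels on its outgoing edges, whose every path is consistent with some $h\in\mathcal H$. It is at least the VC dimension. We set $\mathrm{Ldim}(\emptyset)=-1$.

## IV. Limits of Monotone Learning

We begin with an obstruction that comes from the loss.

**Theorem 1.** *Let $\ell$ be symmetric. If a learner is label-monotone, then $R(Q,P)$ is the same for all $Q$ with the $\mathcal X$-marginal of $P$. Hence its excess risk is at least $1/2$ for every binary class with two or more members.*

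Appendix A contains the proof.

**Remark 1.** A symmetric loss gives the learner no way to do worse on both labels at once, and this is the correction that truthfulness needs. Theorem 1 concerns all labeling errors together. Corollary 2 shows that uniformly random labels can still be handled.

The second obstruction comes from the class.

**Theorem 2.** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A data-monotone learner with excess risk at most $c_\ell/4$ has mean sample size*

$$n\ge\frac{c_\ell}{4}\,\mathrm{Ldim}(\mathcal H).$$

Appendix B contains the proof.

**Remark 2.** The proof compares only distributions labeled without error by one $h\in\mathcal H$. Thresholds on the rationals have infinite Littlestone dimension. Thus *every* accurate learner for them, even under the zero-one loss, is strictly improved by some shift of the features.

## V. Monotone Learners

Throughout this section the loss is asymmetric, except in Corollary 2.

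### A. From a Convex Potential to a Learner

Choose $a^*$ with $\ell(a^*,0)+\ell(a^*,1)\ne1$. The gain vectors $(1-\ell(a,0),1-\ell(a,1))$ of the actions $0,1,a^*$ span a triangle in $\mathbb R^2$. Fix a sup-norm ball inside this triangle, with center $g_0$ and radius $\rho>0$. Constants in $O(\cdot)$ may depend on $\rho$.

Let $\Phi$ be a function on distributions. A bounded function $t_Q:\mathcal Z\to\mathbb R$ is a *tangent* at $Q$ if $\langle t_Q,P\rangle\le\Phi(P)$ for all $P$, with equality at $P=Q$.

**Lemma 2.** *Let $\Phi$ have tangents $t_Q$, and let $\gamma>0$. Suppose that a sample determines a function $\hat t$ and a distribution $p$ over predictors such that:*

1. *$E\,\hat t(z)=t_Q(z)$ for all $z$ when the sample is drawn from $Q$;*
2. *$|\hat t(z)-E_{h\sim p}v_h(z)|\le\gamma$ for every sample and every $z$;*
3. *$\Phi\ge\sup_{h\in\mathcal H}\mu_h-\gamma$.*

*Then some data-monotone learner using this sample has excess risk at most $(1+1/\rho)\gamma$.*

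*Proof.* Put $\theta=\gamma/(\gamma+\rho)$. At a test point $x$, compute $r(y)=\hat t(x,y)-E_{h\sim p}v_h(x,y)$ for both labels. Then predict as follows.

- With probability $1-\theta$, predict $h(x)$ for $h\sim p$.
- With probability $\theta$, play the mixture of $0,1,a^*$ whose gain vector is $g_0+(\rho/\gamma)r$. It exists by condition 2.

Since $\theta\rho/\gamma=1-\theta$, the expected gain at $(x,y)$ is $(1-\theta)\hat t(x,y)+\theta g_0(y)$. Therefore

$$1-R(Q,P)=(1-\theta)\langle t_Q,P\rangle+\theta\langle g_0,P\rangle.$$

This is maximized at $Q=P$, so Lemma 1 applies. At $Q=P$ it is at least $(1-\theta)\Phi(P)\ge\sup_h\mu_h(P)-\gamma-\theta$. ∎

### B. Finite Classes

Let $\mathcal H$ consist of $N$ predictors with values in $\mathcal A$. Let $n=m+2$ with $m\ge2$, and set

$$\beta=\frac1{100\sqrt m},\qquad\lambda=\beta m,\qquad\kappa=\frac1{512}.$$

For a sequence $S$ of examples, define

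$$\Lambda(S)=\sum_h\prod_{z\in S}(1+\beta v_h(z)),\qquad \pi_S(h)=\frac{\prod_{z\in S}(1+\beta v_h(z))}{\Lambda(S)}.$$

For a distribution $\pi$ on $\mathcal H$, define the kernel

$$K_\pi(z,z')=\Big(1-\tfrac14E_{h\sim\pi}[v_h(z)v_h(z')]\Big)^{-1}.$$

**Definition 3.** For a sample $\omega=(S,z_1',z_2')$ with $|S|=m$, let

$$F(\omega)=\frac{\log\Lambda(S)+\kappa K_{\pi_S}(z_1',z_2')}{\lambda},\qquad\Phi(Q)=E_{\omega\sim Q^n}F(\omega).$$

Writing $\omega^{i\leftarrow z}$ for $\omega$ with its $i$th example replaced by $z$, let

$$\hat t(z)=F(\omega)+\sum_{i=1}^n\big(F(\omega^{i\leftarrow z})-F(\omega)\big).$$

**Theorem 3.** *For every finite class and every $n$, there is a fixed-size data-monotone learner with excess risk $O(\log(2N)/\sqrt n)$.*

The argument rests on two lemmas, proved in Appendices C and D.

**Lemma 3.** *$\Phi$ is convex.*

**Lemma 4.** *Conditions 2 and 3 of Lemma 2 hold with $\gamma=300\log(2N)/\sqrt m$, for a suitable distribution $p$ on $\mathcal H$.*

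Put $t_Q=E_{\omega\sim Q^n}\hat t$. The product rule gives

$$\langle t_Q,P\rangle=\Phi(Q)+\frac{d}{ds}\Phi(Q+s(P-Q))\Big|_{s=0}.$$

By Lemma 3, $t_Q$ is a tangent. Lemmas 2 and 4 now prove Theorem 3 for $n\ge4$. For smaller $n$, a constant predictor suffices. ∎

**Remark 3.** The term $\log\Lambda$ is the usual potential of exponential weights. Sampling disturbs its convexity in directions given by products of several hypotheses. The kernel supplies curvature in all these directions, weighted by the current posterior $\pi_S$. This weighting keeps the cost logarithmic in $N$.

**Corollary 1.** *Let $\mathcal X$ be a Euclidean space, with the squared loss or the reject loss. There are fixed-size data-monotone learners, one for each $n$, whose risk converges to the Bayes risk for every $P$.*

*Proof.* Enumerate the predictors that are constant on finitely many dyadic cubes and zero elsewhere, with rational values in $[0,1]$ or with values in $\{0,1\}$, respectively. For every $P$, the infimum of their risks is the Bayes risk. Apply Theorem 3 to the first $n$ of them. ∎

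### C. Errors in the Labels

**Theorem 4.** *A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is learnable by label-monotone learners if and only if its VC dimension $d$ is finite. For $1\le d<\infty$ and $n\ge2$, a fixed-size label-monotone learner has excess risk $O(d\log n/\sqrt n)$.*

*Proof.* Let $U$ be the features of the first half of the sample. Keep one member of $\mathcal H$ for each pattern on $U$, and apply Theorem 3 to this finite class and the second half.

The law of $U$ depends only on the $\mathcal X$-marginal, and (2) holds for each fixed $U$. So the learner is label-monotone. By (F1), the second stage has excess risk $O(d\log n/\sqrt n)$ relative to the finite class. By (F2), passing to that class costs $O(d\log n/n)$.

Conversely, take the uniform distribution on $k$ shattered points with a uniformly random labeling. The test point is unseen with probability at least $1-n/k$, and the expected loss is then at least $c_\ell$. Infinite VC dimension therefore rules out learning. ∎

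We next return to ordinary classification. Let careless annotators guess uniformly at random, as in [1].

**Corollary 2.** *Under the zero-one loss, the guarantees of Theorem 4 and Corollary 1 are attained by classifiers whose error is non-increasing in $e$, for every $P$, when $Q$ has the $\mathcal X$-marginal of $P$ and uniformly random labels.*

*Proof.* Take the learner for the reject loss and replace $\bot$ by a fair coin. Let $\mathrm{err}(\cdot,\cdot)$ denote the resulting error. Then

$$R(P_e,P_{e'})=\mathrm{err}(P_e,P_{e'})+\alpha(e)/2,$$

where $\alpha(e)$ is the probability of abstaining after training on $P_e$. In particular, the error is at most $R$.

Add the two inequalities (2) between $P_e$ and $P_{e'}$. The $\alpha$ terms cancel. Since $\mathrm{err}(\cdot,P_e)=(1-e)/2+e\,\mathrm{err}(\cdot,P)$, what remains is

$$(e'-e)\big(\mathrm{err}(P_{e'},P)-\mathrm{err}(P_e,P)\big)\le0.\qquad∎$$

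### D. Arbitrary Errors

**Theorem 5.** *A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is learnable by data-monotone learners if and only if $\mathrm{Ldim}(\mathcal H)<\infty$. The mean sample size can be bounded in terms of $\mathrm{Ldim}(\mathcal H)$, the accuracy and $\rho$ alone.*

Necessity is Theorem 2, and Appendix E proves sufficiency.

**Remark 4.** Theorems 4 and 5 separate the two kinds of error. Halfspaces can be learned so that no labeling error ever helps, but not so that no error of any kind ever helps. For thresholds on $M$ points at a small constant accuracy, Theorems 2 and 3 place the data-monotone sample size between $\Omega(\log M)$ and $O(\log^2M)$.

## VI. A Worked Example

Let $\mathcal X$ be a single point and use the squared loss. Let $p$ and $q$ be the probabilities of label 1 in testing and in training. The sample mean has

$$R(q,p)=p(1-p)+(q-p)^2+q(1-q)/n.$$

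Take $p=0.8$ and $n=5$. Full effort gives loss $0.192$. An annotator who writes 1 without looking, three times out of eight, produces $q=0.875$ and the smaller loss $0.1875$.

To repair this, suppose that $k$ of the $n\ge2$ labels are 1. Output a random prediction in $[0,1]$ with mean $a$ and second moment $b$, where

$$a=\frac{(n-1)k}{n^2}+\frac1{2n},\qquad b=\frac{k(k-1)}{n^2}+\frac1{2n}.$$

Such a prediction exists because $a^2\le b\le a$. Its loss is

$$R(q,p)=\Big(1-\frac1n\Big)\big(p(1-p)+(q-p)^2\big)+\frac1{2n}.$$

Every step of $q$ toward $p$ now helps, at an added cost of $O(1/n)$.

## VII. Conclusion and Future Work

We determined when a learner can guarantee that better data never hurt. The guarantee requires an asymmetric loss. Given one, it is available for exactly the VC classes under labeling errors, and for exactly the Littlestone classes under arbitrary errors.

Three questions remain. Theorem 5 uses a random sample size with a large mean, and we do not know whether a fixed size suffices for every infinite Littlestone class. The rates in Theorems 3 and 4 exceed the unconstrained ones by factors of order $\sqrt{\log N}$ and $\sqrt d\log n$, and we have not shown that these factors are necessary. Finally, our model degrades examples independently, so it does not cover a provider who coordinates changes across the sample.

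## Appendix

### A. Proof of Theorem 1

Fix an $\mathcal X$-marginal $D$. Identify a distribution having this marginal with $\eta(x)=E[2y-1\mid x]$. Let $g_\eta(x)$ be the expectation of $\ell(a,0)-\ell(a,1)$ for the prediction $a$ at $x$ after training on $\eta$. Symmetry gives

$$R(\eta',\eta)=\tfrac12-\tfrac12E_D[g_{\eta'}\eta].$$

Apply (2) with test distribution $s\eta$, where $0<s\le1$, and divide by $s$. This gives $E_D[g_{s\eta}\eta]\ge E_D[g_{\eta'}\eta]$.

Let $s\to0$. By (1), $E_D[g_0\eta]\ge E_D[g_{\eta'}\eta]$, where $g_0$ here denotes $g_\eta$ at $\eta=0$. The same inequality holds for $-\eta$, so it is an equality. Hence $R(\eta',\eta)$ does not depend on $\eta'$.

For the last claim, let $D$ be a point mass where two hypotheses differ. The learner's losses on the two corresponding noiseless distributions sum to 1. ∎

### B. Proof of Theorem 2

Take a shattered tree of finite depth $T\ge1$. We choose a path $z_1,\dots,z_T$. Let $Q_t$ be uniform on $z_1,\dots,z_t$, and let $Q_0$ be arbitrary. At the $t$th node, choose a label for which $R(Q_{t-1},\delta_{z_t})\ge c_\ell$. Such a label exists by Assumption 1.

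Since $\mathrm{TV}(Q_t,Q_{t-1})\le1/t$, inequality (1) gives $R(Q_t,\delta_{z_t})\ge c_\ell-n/t$. Linearity and (2) give

$$\begin{aligned}tR(Q_t,Q_t)&=(t-1)R(Q_t,Q_{t-1})+R(Q_t,\delta_{z_t})\\&\ge(t-1)R(Q_{t-1},Q_{t-1})+R(Q_t,\delta_{z_t}).\end{aligned}$$

If $n\ge c_\ell T/2$, we are done. Otherwise, sum over $t$ and keep the terms with $t>T/2$:

$$TR(Q_T,Q_T)\ge\frac T2\Big(c_\ell-\frac{2n}T\Big).$$

Some hypothesis is consistent with $Q_T$, so the left side is at most $c_\ell T/4$. Thus $n\ge c_\ell T/4$. ∎

### C. Proof of Lemma 3

Let $\sigma$ be the difference of two distributions, and let $Q$ lie on the segment between them. We show that the second derivative of $\lambda\Phi$ at $Q$ along $\sigma$ is nonnegative.

That derivative is a sum over ordered pairs of sample positions, with $Q$ replaced by $\sigma$ in those two positions. Write $S=(S_0,\xi,\xi')$. By symmetry, the derivative is the expectation over $S_0\sim Q^{m-2}$ of

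$$J=m(m-1)T_0+\kappa\big(m(m-1)T_1+4mT_2+2T_3\big).$$

Here $T_0$ integrates $\log\Lambda(S)$ against $\sigma$ in $(\xi,\xi')$. The terms $T_1,T_2,T_3$ integrate $K_{\pi_S}(z,z')$ against $\sigma$ in $(\xi,\xi')$, $(\xi,z)$ and $(z,z')$, respectively, and against $Q$ in the other two variables. We prove $J\ge0$ for each $S_0$.

**Notation.** Put $\pi=\pi_{S_0}$ and $\bar v=E_{h\sim\pi}v_h$. Define

$$w_h=\frac{v_h-\bar v}{1+\beta\bar v},\qquad G(\xi,\xi')=E_{h\sim\pi}[w_h(\xi)w_h(\xi')].$$

Then $|w_h|\le1$, $E_{h\sim\pi}w_h=0$, and $1+\beta v_h=(1+\beta\bar v)(1+\beta w_h)$. Consequently,

$$\Lambda(S)=\Lambda(S_0)(1+\beta\bar v(\xi))(1+\beta\bar v(\xi'))(1+\beta^2G(\xi,\xi')),\tag{3}$$

$$\pi_S(h)=\pi(h)\,\frac{(1+\beta w_h(\xi))(1+\beta w_h(\xi'))}{1+\beta^2G(\xi,\xi')}.\tag{4}$$

For independent $h_1,h_2,\ldots\sim\pi$, define $a_j,b_j\ge0$ by

$$a_j^2=E\Big(\int w_{h_1}\cdots w_{h_j}\,d\sigma\Big)^2,\qquad b_j^2=E\Big(\int v_{h_1}\cdots v_{h_j}\,d\sigma\Big)^2.$$

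Since $\sigma$ has total mass zero, $a_0=b_0=0$. Put

$$A=\sum_{j\ge1}(3\beta)^ja_j,\qquad A_2=A-3\beta a_1,\qquad B^2=\sum_{k\ge1}(3/16)^kb_k^2.$$

All series below converge absolutely, because $a_j,b_j\le2$ and $\beta\le1/100$.

**The term $T_0$.** In the logarithm of (3), only the last factor survives integration. Since $\iint G^j\,d\sigma\,d\sigma=a_j^2$,

$$T_0=\sum_{j\ge1}\frac{(-1)^{j+1}}j\beta^{2j}a_j^2\ge\beta^2a_1^2-A_2^2.$$

**The term $T_3$.** Write $V_k=v_{h_1}\cdots v_{h_k}$. Then

$$K_{\pi_S}(z,z')=\sum_{k\ge0}4^{-k}E_{\pi_S^{\otimes k}}[V_k(z)V_k(z')].$$

By (4), $\pi_S\ge\frac34\pi$. After integration in $(z,z')$, each term is an expected square. Hence $T_3\ge B^2$.

**The term $T_1$.** Substituting (4), the $k$th term of the kernel becomes

$$4^{-k}E_{\pi^{\otimes k}}\Big[V_k(z)V_k(z')\prod_{i=1}^k(1+\beta w_{h_i}(\xi))(1+\beta w_{h_i}(\xi'))\Big]\,(1+\beta^2G)^{-k}.\tag{5}$$

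Expand the product and the negative power. Write each factor $G$ as an expectation over a fresh index.

Consider a resulting monomial with $i$ factors $\beta w(\xi)$ and $j$ factors $\beta w(\xi')$. The indices are distinct within each of the two groups. By Cauchy–Schwarz, its integral is at most $\beta^{i+j}a_ia_j$ in absolute value.

Summed over $k$, the absolute coefficients of these monomials total the coefficient of $s^it^j$ in

$$\sum_{k\ge0}4^{-k}\Big(\frac{(1+s)(1+t)}{1-st}\Big)^k.$$

This series has nonnegative coefficients and equals 2 at $s=t=1/3$. So that coefficient is at most $2\cdot3^{i+j}$, and $|T_1|\le2A^2$.

**The term $T_2$.** Fix $\xi'$ and $z'$, and expand (5) in $\xi$ only. A monomial with $j$ factors $\beta w(\xi)$ contributes at most $\beta^ja_jb_k$ times its absolute coefficient. These coefficients total at most the coefficient of $s^j$ in

$$4^{-k}\Big(\frac{(1+\beta)(1+s)}{1-\beta s}\Big)^k.$$

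Evaluating at $s=1/3$ bounds this by $(3/8)^k3^j$. By Cauchy–Schwarz,

$$|T_2|\le A\sum_{k\ge1}(3/8)^kb_k\le AB\Big(\sum_{k\ge1}(3/4)^k\Big)^{1/2}=\sqrt3\,AB.$$

**Comparing $A_2$ with $B$.** We have $b_k\le(7/3)^kB$ and

$$w_{h_1}\cdots w_{h_j}=\prod_{i=1}^j(v_{h_i}-\bar v)\sum_{l\ge0}\binom{j+l-1}{l}(-\beta\bar v)^l.$$

Write each $\bar v$ as an expectation over a fresh index. The inequalities of Minkowski and Jensen give

$$a_j\le2^j\sum_{l\ge0}\binom{j+l-1}l\beta^lb_{j+l}\le\Big(\frac{14/3}{1-7\beta/3}\Big)^jB\le5^jB.$$

Hence $A_2\le\sum_{j\ge2}(15\beta)^jB\le300\beta^2B$.

**Combining the bounds.** Use $4\sqrt3\,mAB\le B^2+12m^2A^2$, together with $A^2\le18\beta^2a_1^2+2A_2^2$ and $m^2/2\le m(m-1)\le m^2$. This gives

$$J\ge\big(\tfrac12-252\kappa\big)m^2\beta^2a_1^2+\kappa B^2-(1+28\kappa)m^2A_2^2.$$

The first term is nonnegative. Since $m^2\beta^4=10^{-8}$, the subtracted term is at most $2\cdot300^2\cdot10^{-8}B^2\le\kappa B^2$. Thus $J\ge0$. ∎

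### D. Proof of Lemma 4

Let $u_h(z)=\log(1+\beta v_h(z))\in[0,\beta]$, so that $|u_h/\beta-v_h|\le\beta/2$. Since $\log\Lambda(S)\ge\sum_{z\in S}u_h(z)$ for each $h$, we have $\Phi\ge\mu_h-\beta/2$. This proves condition 3.

Fix $\omega$, and put $c_h=v_h(z_1')v_h(z_2')$ and $\varphi(t)=(1-t/4)^{-1}$. For $\mathbf y\in\mathbb R^N$, let $\pi_h\propto e^{y_h}$ and $\bar c=\sum_h\pi_hc_h$. Define

$$f(\mathbf y)=\log\sum_he^{y_h}+\kappa\varphi(\bar c).$$

Then $\lambda F(\omega)=f(\mathbf y)$ at $y_h=\sum_{z\in S}u_h(z)$. Let $p=\nabla f$ at this point:

$$p_h=\pi_h\big(1+\kappa\varphi'(\bar c)(c_h-\bar c)\big).$$

Since $0\le\varphi'\le4/9$, this is a probability vector with $p\le2\pi$.

At any point, the second derivative of $f$ along a direction $D$ is

$$\mathrm{Var}_\pi D+\kappa\varphi''(\bar c)\,\mathrm{Cov}_\pi(c,D)^2+\kappa\varphi'(\bar c)\,E_\pi[(c-\bar c)(D-E_\pi D)^2].$$

Its absolute value is at most $2\beta^2$ when $\|D\|_\infty\le\beta$. By Taylor's theorem, replacing $z_i\in S$ by $z$ changes $f$ by $p\cdot(u(z)-u(z_i))$, up to an error of $\beta^2$. The two replacements outside $S$ change $F$ by at most $1/\lambda$ in total. Summing,

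$$\Big|\hat t(z)-\frac{p\cdot u(z)}\beta-\frac{f(\mathbf y)-p\cdot\mathbf y}\lambda\Big|\le\beta+\frac1\lambda.$$

Finally,

$$f(\mathbf y)-p\cdot\mathbf y=\sum_hp_h\log(1/\pi_h)+\kappa\varphi(\bar c)\in[0,\,2\log N+1].$$

Therefore $|\hat t(z)-E_{h\sim p}v_h(z)|\le(2\log N+2)/\lambda+2\beta\le\gamma$. ∎

### E. Proof of Theorem 5

Let $d=\mathrm{Ldim}(\mathcal H)\ge1$, the case $d=0$ being trivial. Fix $\varepsilon\in(0,1)$. We arrange hypotheses in layers, build a smooth convex potential on the layers, and estimate its tangent without bias.

**Step 1: Layers.** For a class $\mathcal G$, a function $f$ and a set $T\subseteq\mathcal X$, let $\mathcal G|_{f,T}$ be the members of $\mathcal G$ that agree with $f$ on $T$. Call $f$ a *$k$-center* of a nonempty $\mathcal G$ if $\mathrm{Ldim}(\mathcal G|_{f,T})=\mathrm{Ldim}(\mathcal G)$ whenever $|T|\le k$. We use two observations.

(a) At any point, at most one label preserves the dimension of $\mathcal G$. Otherwise, two shattered trees could be joined into a deeper one.

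(b) If $\mathcal G$ has no $k$-center, then some set of at most $k$ points splits it into pieces that all have smaller dimension. To see this, let $s(x)$ be the label that preserves the dimension at $x$, or 0 if there is none. Take a set $T$ witnessing that $s$ is not a $k$-center. The piece that agrees with $s$ on $T$ has smaller dimension. By (a), so does every other piece.

Choose $k\ge d$, depending only on $d$ and $\varepsilon$, for which the bound in (F2) is at most $\varepsilon$. Put $k_j=2^{d-j}(k+1)$. Let $\mathcal F_j$ be the set of $k_j$-centers of subclasses of $\mathcal H$ of dimension $j$, and let $\mathcal F=\bigcup_{j=0}^d\mathcal F_j$.

Then $\mathcal F_0=\mathcal H$. Each $f\in\mathcal F$ agrees with some member of $\mathcal H$ on any $d+1$ points, so $\mathcal F$ has VC dimension at most $d$.

*Claim.* For every $Q$ and $j$, at most $N=2^{k_0}$ functions $f\in\mathcal F_j$ satisfy

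$$\mu_f(Q)>\varepsilon+\sup\{\mu_g(Q):g\in\mathcal F_i,\ i>j\},\tag{6}$$

where $\sup\emptyset=-\infty$.

By (F2), there is a set $T$ of at most $k$ points such that members of $\mathcal F$ agreeing on $T$ have gains within $\varepsilon$ under $Q$. Build a decision tree that first splits $\mathcal H$ by its values on $T$.

Consider a cell whose pattern on $T$ matches some $f$ satisfying (6). No subclass of this cell with dimension $i>j$ has a $k_i$-center. Indeed, such a center would lie in $\mathcal F_i$ and agree with $f$ on $T$, contradicting (6). So by (b), we can keep splitting the cell until every piece has dimension at most $j$. Each path of the tree queries at most $k+\sum_{i>j}k_i=k_j-1$ points, so there are at most $N$ leaves.

Let $f$ satisfy (6), and let it be a $k_j$-center of a subclass $\mathcal G$ of dimension $j$. It reaches a leaf $\mathcal L=\mathcal H|_{f,T'}$ of dimension at most $j$, with $|T'|<k_j$. For each $x$, the class $\mathcal L|_{f,\{x\}}$ contains $\mathcal G|_{f,T'\cup\{x\}}$, which has dimension $j$. By (a), $\mathcal L$ determines $f(x)$. So each leaf is reached by at most one such $f$, and the claim follows.

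**Step 2: The potential.** Let the variables $\zeta_i$ be independent, with a common smooth density supported in $[0,\varepsilon]$. For a finite vector $\mathbf y$, put

$$M(\mathbf y)=E\max_i(y_i+\zeta_i).$$

This function is convex, monotone and smooth. Its derivatives of each positive order are bounded in terms of the order, $\varepsilon$ and the number of coordinates. Its gradient is the distribution of the maximizing index, and

$$0\le M(\mathbf y)-\nabla M(\mathbf y)\cdot\mathbf y\le\varepsilon.\tag{7}$$

Fix $h_0\in\mathcal H$ and set $\Phi_{d+1}=\mu_{h_0}$. For $j=d,\dots,0$, define

$$\Phi_j=\sup_{\mathcal E\subseteq\mathcal F_j\text{ finite}}M\big(\Phi_{j+1}+3\varepsilon,\ (\mu_f)_{f\in\mathcal E}\big).$$

Write $\|\sigma\|=\sup_{f\in\mathcal F}|\langle v_f,\sigma\rangle|$. By induction, $\Phi_j$ is convex and 1-Lipschitz in this seminorm. It is also at least $\mu_g$ for all $g\in\mathcal F_i$ with $i\ge j$. Thus $\Phi=\Phi_0$ satisfies condition 3 of Lemma 2.

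Fix $Q$. By the claim, at most $N$ functions $f\in\mathcal F_j$ have $\mu_f(Q)>\Phi_{j+1}(Q)+\varepsilon$. Within distance $\varepsilon/2$ of $Q$, every other $f\in\mathcal F_j$ has $\mu_f<\Phi_{j+1}+2\varepsilon$, so it never attains the maximum in $M$.

Hence, near $Q$, $\Phi$ is a composition of $d+1$ functions $M$, applied to at most $(d+1)N+1$ coordinates $\mu_f$. Let

$$t_Q(z)=\Phi(Q)+\frac d{ds}\Phi(Q+s(\delta_z-Q))\Big|_{s=0}.$$

By convexity, $t_Q$ is a tangent. The local representation gives two further properties.

(i) By (7) and the chain rule, $t_Q$ is a convex combination of gains $v_f$ with $f\in\mathcal F$, plus a constant in $[0,4(d+1)\varepsilon]$.

(ii) For some $L=L(d,\varepsilon)$ and $r=1,2,3$, the $r$th derivative of $Q\mapsto t_Q(z)$ along $\sigma$ is at most $L\|\sigma\|^r$ in absolute value, uniformly in $Q$ and $z$.

**Step 3: Unbiased estimation.** For a sample $S$ of size $\nu$, let $\tau_r(S)$ be the average of $t_{\hat Q_{S'}}$ over all subsamples $S'$ of size $r$. Here $\hat Q_{S'}$ is the empirical distribution of $S'$.

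Expand each term to second order around $\hat Q_S$. The linear terms average to zero. The covariance of a sample mean drawn without replacement is proportional to $1/r-1/\nu$. Properties (ii) and (F3) bound the remainder. So, uniformly in $S$ and $z$,

$$\tau_r=\tau_\nu+\Big(\frac1r-\frac1\nu\Big)c_S+O\big(L(d/r)^{3/2}\big),$$

where the function $c_S$ does not depend on $r$. The terms $\tau_\nu$ and $c_S$ cancel in

$$\Delta_\nu=2\tau_\nu-3\tau_{\nu/2}+\tau_{\nu/4}.$$

Thus $|\Delta_\nu|=O(L(d/\nu)^{3/2})$ for every sample.

Fix an even $n_0$. Draw $I=i\ge1$ with probability $q_i=\frac32(\frac25)^i$, and request a sample $S$ of size $2^In_0$. Its mean size is $6n_0$. With $S_0$ the first $n_0$ examples, set

$$\hat t=2\tau_{n_0}(S_0)-\tau_{n_0/2}(S_0)+\Delta_{2^In_0}(S)/q_I.$$

Let $\bar\tau_r$ be the expectation of $t_{\hat Q}$ for $r$ i.i.d. examples from $Q$. Then

$$E\Delta_\nu=(2\bar\tau_\nu-\bar\tau_{\nu/2})-(2\bar\tau_{\nu/2}-\bar\tau_{\nu/4}).$$

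By (ii) and (F3), $\bar\tau_r\to t_Q$. The sum over levels therefore telescopes to $E\hat t=t_Q$, which is condition 1.

Finally, $2^{-3/2}<2/5$, so $|\Delta_{2^In_0}|/q_I=O(L(d/n_0)^{3/2})$ at every level. Also $|\tau_{n_0}(S_0)-\tau_{n_0/2}(S_0)|=O(L\sqrt{d/n_0})$. For $n_0$ large in terms of $d$ and $\varepsilon$, the function $\hat t$ is thus always within $\varepsilon$ of $t_{\hat Q_{S_0}}$.

By (i), condition 2 holds with $\gamma=(4d+5)\varepsilon$. Since $\varepsilon$ was arbitrary, Lemma 2 completes the proof. ∎

## References

[1] Y. Zhao, X. Gong, and S. Mao, "Truthful incentive mechanism for federated learning with crowdsourced data labeling," arXiv:2302.00106, 2023.

[2] T. I. Cannings, Y. Fan, and R. J. Samworth, "Classification with imperfect training labels," *Biometrika*, 2020.

[3] C. R. González and Y. S. Abu-Mostafa, "Mismatched training and test distributions can outperform matched ones," *Neural Computation*, 2015.

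[4] M. Medvedev, K. Lyu, Z. Li, and N. Srebro, "Shift is good: Mismatched data mixing improves test performance," arXiv preprint, 2025.

[5] T. Viering, A. Mey, and M. Loog, "Open problem: Monotonicity of learning," in *COLT*, 2019.

[6] V. Pestov, "A universally consistent learning rule with a universally monotone error," *JMLR*, 2022.

[7] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, "Monotone learning," in *COLT*, 2022.

[8] M. Sellke and S. Yin, "On learning-curve monotonicity for maximum likelihood estimators," arXiv:2512.10220, 2025.

[9] O. Dekel, F. Fischer, and A. D. Procaccia, "Incentive compatible regression learning," *JCSS*, 2010.

[10] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," in *COLT*, 2015.

[11] L. J. Savage, "Elicitation of personal probabilities and expectations," *JASA*, 1971.

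[12] R. F. Nau, "Should scoring rules be 'effective'?" *Management Science*, 1985.

[13] D. Kimpara, R. Frongillo, and B. Waggoner, "Proper losses for discrete generative models," in *ICML*, 2023.

[14] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *FOCS*, 2012.

[15] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," in *STOC*, 2017.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[17] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran, "Private and online learnability are equivalent," *JACM*, 2022.

[18] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *JCSS*, 2005.

[19] N. Alon, R. Bassily, and S. Moran, "Limits of private learning with access to public data," in *NeurIPS*, 2019.

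[20] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," in *STOC*, 2021.

[21] X. Lyu, "Private learning of Littlestone classes, revisited," arXiv preprint, 2025.

[22] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, 2005.

[23] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[24] R. Haydon, "Smooth functions and partitions of unity on certain Banach spaces," *Quarterly Journal of Mathematics*, 1996.

[25] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," in *AAAI*, 2017.

[26] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, 1987.

[27] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

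[28] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.
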